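\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\allowdisplaybreaks
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fin}{\hspace{\fill}$\Box$}

\begin{document}
\title{Privacy-Constrained Source Coding with an Untrusted Encoder and Per-Entry Keys: An Inverse-Square Law for Nondegenerate Test Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In privacy-constrained source coding, the trade-off among coding rate, utility, and privacy is best when the encoder observes all private information, which the information givers would like to avoid. We study finite memoryless sources when each giver holds one entry and shares a key of length $\kappa$ with a decoder that does not collude with the encoder. We construct an entrywise cipher with perfect secrecy such that an encoder seeing only ciphertexts comes within $O(\kappa^{-2})$ of every point achievable by a fully informed encoder. We prove that this order is optimal for every weighted sum of the three measures whose optimal test channel is positive and satisfies a rank condition. The converse covers all codes that hide each entry perfectly from a party holding the codeword and all other entries and keys, so interaction cannot improve the order. Under the same condition, one-time pads over finite abelian groups suffer a fixed loss at every key length. If instead the distinct rows of the optimal test channel are linearly independent, the loss is exponentially small in $\kappa$.
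\end{abstract}

\section{Introduction}

A database is often collected from many people and then compressed for an analyst who should learn little about its private attributes. Yamamoto \cite{yam} found the limits of coding rate, utility, and privacy when (i) all attributes are encoded and when (ii) only the public attributes are encoded. Sankar et al.\ \cite{san} added side information. Shinohara and Yagi \cite{sy1} gave one formula that also covers the case where (iii) some of the private attributes are encoded. Their region is largest in case (i). They pointed out, however, that case (i) exposes everything to the aggregator (encoder), and they later added this exposure to the trade-off \cite{sy2}.

It is natural to ask whether the region of case (i) can be reached while the encoder learns nothing. Johnson et al.\ \cite{joh} showed that additively encrypted data can be compressed at the optimal rate in lossless and quadratic Gaussian coding, if the decoder has the key. For general lossy coding, Kang and Liu \cite{kl} reached the optimal rate by secretly permuting the whole block. This needs one party that holds all entries, and it reveals their type. Jointly generated keys let an encoder evaluate any block code \cite{fkn}, but such protocols are not designed to protect a giver when the other keys are exposed. None of these results settles the case of many givers, each holding one entry and relying on its own key.

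In this paper, we treat that case for finite memoryless sources. Each key has length $\kappa$ and is shared with the decoder, which does not collude with the encoder. We give a perfectly secret cipher that comes within $O(\kappa^{-2})$ of the entire region of \cite{sy1}. It depends only on the alphabet size and $\kappa$, so the distortion function and the operating point can be chosen after the data are collected. We also prove a matching lower bound when the optimal test channel is \emph{nondegenerate}, which is a positivity and rank condition. This bound allows any block length, correlated keys, and even a trusted party that computes the codeword.

The rank condition holds for almost every channel with more inputs than outputs (and at least two outputs). Such channels arise when private attributes are encoded but not reproduced. Under the same condition, additive one-time pads cannot approach the limit at all. In contrast, the loss decays exponentially when the distinct rows of the test channel are linearly independent.

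In the direct part, each entry is inserted into several lists of dummy symbols, and Wyner--Ziv coding \cite{wz} removes the cost of the dummies. The lists act as reservoirs, by analogy with embezzling states \cite{vdh}, and the encoder selects one by a quadratic partition of unity, as in IMS localization \cite{sim}. The converse part is harder. We tilt the source in a direction that the decoder can hardly detect but that raises the information it must receive. Changing the source law under a worst-case privacy constraint also appears in \cite{ctv}, for lossless local decoding. In our problem the decoder may fail after the tilt, and the main work is to control its posterior distributions by a martingale inequality.

\section{Notation and System Model}

\subsection{Source}

As in \cite{sy1}, the attribute set $\mathcal K$ is split into a public part $\mathcal R$ and a private part $\mathcal H$, and the encoded set satisfies $\mathcal R\subseteq\cE\subseteq\mathcal K$. The $n$ entries are i.i.d.\ on a finite alphabet. We write $X=X_{\cE}$ and $S=X_{\mathcal H}$. Let $P$ be the law of $X$, let $\cX$ be its support, and let $q=|\cX|$. The reproduction alphabet $\hat\cX$ is finite. Since $X$ includes the public attributes, distortion is a function $d:\cX\times\hat\cX\to[0,\infty)$.

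Logarithms are natural. The subscript $-i$ means all indexes except $i$, and $e_x\in\mathbb Z^{\cX}$ is the unit vector at $x$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the source, $d$, and the weights $\beta,\gamma$ introduced below.

\subsection{Keys, Encoder, and Decoder}

Giver $i$ holds $X_i$ and a key $Z_i$. The keys are jointly independent of the source. They have \emph{length} $\kappa$ if each takes at most $\mathrm e^{\kappa}$ values. A codeword $J_n\in\{1,\dots,M_n\}$ is generated from $(X^n,Z^n)$, and the decoder outputs $\hat X^n=g_n(J_n,Z^n)$.

\begin{dfn}
A code is {\bf blind} if the keys are mutually independent, giver $i$ sends a function $Y_i$ of $(X_i,Z_i)$ that is independent of $X_i$, and $J_n=f_n(Y^n)$.

A code is {\bf protected} if, for every $i$,
\begin{align}
X_i\ \text{is independent of}\ (J_n,X_{-i},Z_{-i}). \label{eq:prot}
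\end{align}
Here the keys may be correlated, and $J_n$ may be any stochastic function of $(X^n,Z^n)$.\fin
\end{dfn}

\begin{rem}
Blind codes are protected. So is any interactive protocol between the encoder and givers with independent keys and private coins, provided the encoder's view is independent of $X^n$. Indeed, the probability of a view factors over the givers. Hence the pairs $(X_i,Z_i)$ remain independent given the view, which yields \eqref{eq:prot}.\fin
\end{rem}

\subsection{Measures of Coding Rate, Utility, and Privacy}

The rate, the distortion, and the leakage to the decoder are
\begin{align*}
r_n&\coloneqq\tfrac1n\log M_n,\qquad u_n\coloneqq\tfrac1n\textstyle\sum_i\E\, d(X_i,\hat X_i),\\
l_n&\coloneqq\tfrac1n I(S^n;J_n,Z^n).
\end{align*}

\section{Problem Formulation and Main Theorem}

\subsection{Achievable Region}

A class of codes \emph{achieves} $(R,D,L)$ if, for every $\epsilon>0$ and all large $n$, it contains a code with $r_n\le R+\epsilon$, $u_n\le D+\epsilon$, and $l_n\le L+\epsilon$. Our benchmark is the following result.

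\begin{thm}[Shinohara and Yagi \cite{sy1}]
Without keys, and with an encoder that observes $X^n$, the achievable region $\mathcal C(\cE)$ consists of the tuples satisfying
\[
R\ge I(X;\hat X),\quad D\ge\E\,d(X,\hat X),\quad L\ge I(S;\hat X)
\]
for some test channel $W:\cX\to\hat\cX$, where $S$--$X$--$\hat X$ is a Markov chain.\fin
\end{thm}

Keys that are independent of the source and known to the decoder do not enlarge this convex region. To measure the distance from it, fix $\beta,\gamma\ge0$ and put
\[
\Phi(W)\coloneqq I(X;\hat X)+\beta\,\E\,d(X,\hat X)+\gamma I(S;\hat X).
\]
Let $\Phi^*\coloneqq\min_W\Phi(W)$.

\begin{dfn}
The {\bf excess} of a code is $r_n+\beta u_n+\gamma l_n-\Phi^*$. Its infima over all block lengths and all blind or protected codes of key length $\kappa$ are denoted by $\Delta_{\rm b}(\kappa)$ and $\Delta_{\rm p}(\kappa)$, respectively.\fin
\end{dfn}

\subsection{Main Theorem}

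\begin{dfn}
A channel $W$ is {\bf nondegenerate} if its entries are positive and its columns $W(b|\cdot)$, $b\in\hat\cX$, together with the vector of row entropies $(H(W(\cdot|x)))_{x\in\cX}$, are linearly independent.\fin
\end{dfn}

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(a)] For all integers $q,m\ge1$ there is a cipher of key length at most $C_qm$, with $C_q$ depending only on $q$, that has the following property. For every source with $|\cX|=q$, every $d$, and every $(R,D,L)\in\mathcal C(\cE)$, blind codes using this cipher achieve
\[
(R+\delta,\,D,\,L+\delta),\qquad \delta=4q(q+1)/m^2.
\]
\item[(b)] If $\Phi$ has a nondegenerate minimizer, then for all $\kappa\ge1$,
\begin{align}
\frac{c}{\kappa^2}\le\Delta_{\rm p}(\kappa)\le\Delta_{\rm b}(\kappa)\le\frac{C}{\kappa^2}. \label{eq:law}
\end{align}
\end{itemize}\fin
\end{thm}

\begin{rem}
With $\cE=\mathcal K$, part (a) approaches the whole region of case (i) with exactly zero leakage to the encoder. Under the hypothesis of (b), the key length needed for a small excess $\epsilon$ is $\Theta(\epsilon^{-1/2})$ per entry, however large the database is.\fin
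\end{rem}

\begin{rem}
If $q>|\hat\cX|\ge2$, almost every channel is nondegenerate. To see this, fix $|\hat\cX|$ independent rows and the linear function that matches their entropies. Degeneracy forces each other row into the set where entropy equals this function. That set is null by strict concavity.\fin
\end{rem}

The next theorem shows that some hypothesis is needed in (b).

\begin{thm}\label{thm:exp}
If the distinct rows of some minimizer of $\Phi$ are linearly independent, then $\Delta_{\rm b}(\kappa)\le C\mathrm e^{-c\kappa}$.\fin
\end{thm}

Without interaction, the lower bound also tolerates imperfect secrecy. This excludes additive ciphers altogether.

\begin{thm}\label{thm:weak}
Suppose that $\Phi$ has a nondegenerate minimizer. Let the keys be independent, let each $Y_i$ be generated from $(X_i,Z_i)$ with private randomness, and let $J_n$ be generated from $Y^n$. Denote the excess by $\epsilon$.
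\begin{itemize}
\item[(a)] For key length $\kappa\ge1$, $\ \epsilon+\frac1n\sum_iI(X_i;Y_i)\ge c\kappa^{-2}$.
\item[(b)] If $Y_i=Z_i+\chi_i(X_i)$, where $Z_i$ is uniform on a finite abelian group and $\chi_i$ is any map into it, then $\epsilon\ge c$. The constant does not depend on the groups or the maps.\fin
\end{itemize}
\end{thm}

Theorems \ref{thm:exp} and \ref{thm:weak} are proved in Appendices \ref{app:exp} and \ref{app:weak}.

\section{Proof of Main Theorem (Theorem \ref{thm:main})}

\subsection{Proof Preliminaries}

In the first two lemmas, $W$ is a nondegenerate minimizer. Its output law is $Q$, and its posteriors are $\pi_b^*(x)\coloneqq P(x)W(b|x)/Q(b)$. We often use Pinsker's inequality $\|\pi-\pi'\|_1^2\le2D(\pi\|\pi')$.

\begin{lem}\label{lem:stab}
Let $S$--$X$--$V$ be a Markov chain, let $\hat X$ be a function of $V$, and let $\pi$ be the law of $X$ given $V$. Then
\[
I(X;V)+\beta\E d(X,\hat X)+\gamma I(S;\hat X)\ge\Phi^*+\E D(\pi\|\pi^*_{\hat X}).
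\]
\end{lem}
\begin{IEEEproof}
We have
\[
I(X;V)=\E D(\pi\|\pi^*_{\hat X})+\E\log\bigl(\pi^*_{\hat X}(X)/P(X)\bigr).
\]
The last term is linear in $P_{\hat X|X}$ and is the tangent of $I(X;\hat X)$ at $W$. Replace $I(X;\hat X)$ in $\Phi$ by this tangent. The result is convex and has the same value and derivative as $\Phi$ at the interior minimizer $W$. It is therefore at least $\Phi^*$ everywhere.
\end{IEEEproof}

\begin{lem}\label{lem:dir}
There are $\phi:\cX\to[-1,1]$ and a linear functional $\alpha$ such that $\langle P,\phi\rangle=0$, $\Gamma\coloneqq\alpha(P)>0$, and, for every $b$,
\[
\langle\pi_b^*,\phi\rangle=0,\qquad \alpha(\pi_b^*)=\sum_x\pi_b^*(x)\phi(x)\log\frac{\pi_b^*(x)}{P(x)}.
\]
\end{lem}
\begin{IEEEproof}
Choose $v$ orthogonal to the columns of $W$ with $\sum_xv_xH(W(\cdot|x))<0$, scaled so that $\phi\coloneqq v/P$ lies in $[-1,1]$. The $\pi_b^*$ are linearly independent, so $\alpha$ exists. Since $P=\sum_bQ(b)\pi_b^*$, we get $\langle P,\phi\rangle=0$ and $\alpha(P)=-\sum_xv_xH(W(\cdot|x))$.
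\end{IEEEproof}

\begin{lem}\label{lem:wz}
Let every giver use the same cipher $Y=y(X,Z)$, with $Y$ independent of $X$. Let a finite $U$ be generated from $Y$, and let $\hat X$ be a function of $(U,Z)$. Then blind codes achieve
$(I(X;U|Z),\E d(X,\hat X),I(S;U|Z))$.
\end{lem}
\begin{IEEEproof}
We use the Wyner--Ziv code \cite{wz}, \cite[Sect.~11.3]{ek}. At any rate above $I(Y;U|Z)=I(X;U|Z)$, it lets the decoder compute $\hat U^n$ such that the joint type of $(\hat U^n,Y^n,Z^n,X^n,S^n)$ is arbitrarily close to the target law, with probability tending to one. This gives the distortion. For a uniform index $T$,
\begin{align*}
nl_n&\le\log M_n-I(Y^n;\hat U^n|Z^n,S^n)\\
&\le\log M_n-nI(Y_T;\hat U_T|Z_T,S_T).
\end{align*}
By continuity, this bound on $l_n$ approaches $I(Y;U|Z)-I(Y;U|Z,S)=I(S;U|Z)$.
\end{IEEEproof}

\subsection{Proof of Converse Part}

Suppose that a protected code has excess at most $\epsilon\coloneqq c\kappa^{-2}$. We derive a contradiction for small $c$. The constants $C$ below do not depend on $c$.

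By using three independent copies of the code, we may assume $n=3p$. Relabel the entries, with their keys and reproductions, by an independent uniform permutation. All probabilities inside logarithms, all posteriors, and all information quantities are conditioned on this permutation. The expectations below are then invariant under permuting the indexes.

{\bf Tilting the source}:\quad Keep the code fixed and let $X^n$ be i.i.d.\ with law $P_t\coloneqq P(1+t\phi)$, $0\le t\le\frac12$. Expectations and entropies now depend on $t$, and a prime denotes $d/dt$. Put $\phi_t\coloneqq\phi/(1+t\phi)$, so that $|\phi_t|\le2$ and $|\phi_t-\phi|\le2t$. For a fixed function $h$,
\begin{align}
(\E h)'=\textstyle\sum_j\E[\phi_t(X_j)h]. \label{eq:score}
\end{align}
Since $P_t\phi_t=P\phi$, condition \eqref{eq:prot} gives, for all $t$, $j$, and $h$,
\begin{align}
\E[\phi_t(X_j)\,h(J_n,X_{-j},Z_{-j})]=0. \label{eq:null}
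\end{align}
This is our only use of secrecy.

For $0\le k<n$, let $V_k\coloneqq(J_n,Z^n,X^k)$, and let $\pi_k$ be the law of $X_n$ given $V_k$. Define
\begin{align*}
\xi_k&\coloneqq\langle\pi_k,\phi\rangle,\qquad\mu_k\coloneqq\E\xi_k^2,\\
\Lambda_k&\coloneqq-\log\Pr(Z_n|J_n,Z^{n-1},X^k),\qquad\Lambda^*\coloneqq\max_k\Lambda_k.
\end{align*}
For each value of $Z_n$, stop at the first $k$ at which its conditional probability is below $\mathrm e^{-\kappa-s}$. Summing over the values gives $\Pr\{\Lambda^*>\kappa+s\}\le\mathrm e^{-s}$. Hence
\begin{align}
\|\Lambda^*\|_2\le\kappa+\sqrt2\le3\kappa. \label{eq:key}
\end{align}

{\bf A nonnegative quantity}:\quad Let $G_k\coloneqq H(J_n|Z^n,X^k)$ for $0\le k\le n$. By symmetry, $G_k-G_{k+1}=I(X_n;V_k)\eqqcolon I_k$, which is nondecreasing in $k$. Thus $G_k$ is concave in $k$. With $\lambda_k\coloneqq(2p-k)/p$, put
\[
\Psi(t)\coloneqq\frac1{np}\sum_{k=1}^p\bigl[(1+\lambda_k)G_{k+p}-\lambda_kG_k\bigr].
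\]
Each bracket extends a chord of $G$ to the point $n$, because
\begin{align}
(1+\lambda_k)(k+p)-\lambda_kk=n. \label{eq:chord}
\end{align}
It is therefore at least $G_n\ge0$, and so $\Psi(t)\ge0$ for all $t$.

{\bf Evaluation at $t=0$}:\quad Since $l_n\ge I(S_n;\hat X_n)$, Lemma~\ref{lem:stab} gives
\begin{align}
\E D(\pi_k\|\pi^*_{\hat X_n})\le I_k-r_n+\epsilon. \label{eq:init}
\end{align}
In particular, $I_0\ge r_n-\epsilon$. Each bracket in $\Psi$ is at most $G_0-nI_0$, and $G_0\le nr_n$. Thus $\Psi(0)\le\epsilon$.

Let $F(\pi)\coloneqq\prod_b\|\pi-\pi_b^*\|_2^2$, and put
\[
\bar F\coloneqq\frac1n\sum_{k<n}\E F(\pi_k),\qquad\bar\mu\coloneqq\frac1{n^3}\sum_{k<n}(n-k)^2\mu_k.
\]
Average \eqref{eq:init} over $k$ and use $\sum_kI_k\le nr_n$. Pinsker's inequality and $\langle\pi_b^*,\phi\rangle=0$ then give $\bar F(0)\le C\epsilon$ and $\bar\mu(0)\le2\epsilon$.

{\bf Evaluation for $t>0$}:\quad The following lemma, proved in Appendix \ref{app:resp}, controls these averages under the tilt.

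\begin{lem}\label{lem:resp}
For $0\le t\le\min\{1/2,1/\kappa\}$, we have $\bar F'\le C\kappa$ and $\bar\mu'\le C(1+\kappa\sqrt{\bar\mu})$.\fin
\end{lem}

Let $t_0\coloneqq3\epsilon/\Gamma$, which lies in this range for small $c$. As long as $\bar\mu\le\kappa^{-2}$, we have $\bar\mu'\le2C$. For small $c$, $\bar\mu$ therefore cannot reach $\kappa^{-2}$ before $t_0$. It follows that
\begin{align}
\bar\mu\le C\epsilon,\qquad\bar F\le C\kappa\epsilon\qquad\text{on }[0,t_0]. \label{eq:persist}
\end{align}

We next differentiate $G_k$. Define
\begin{align*}
A_k&\coloneqq\E[\phi_t(X_n)\Lambda_k],\qquad\Gamma_k\coloneqq\E\,\omega_t(\pi_k),\\
\omega_t(\pi)&\coloneqq\textstyle\sum_x\pi(x)\phi_t(x)\log(\pi(x)/P_t(x)).
\end{align*}
For $1\le k<n$,
\begin{align}
G_k'&\stackrel{\rm(a)}=-\textstyle\sum_j\E[\phi_t(X_j)\log\Pr(J_n,Z^n|X^k)]\nonumber\\
&\stackrel{\rm(b)}=(n-k)A_k+k(A_{k-1}-\Gamma_{k-1}), \label{eq:Gprime}
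\end{align}
where
\begin{itemize}
\item[(a)] follows from \eqref{eq:score}, since $H(Z^n)$ is constant and the derivative of the log-probability has mean zero,
\item[(b)] follows by moving index $j$ to position $n$. For $j>k$, the probability is $\Pr(J_n,Z^{n-1}|X^k)\mathrm e^{-\Lambda_k}$. For $j\le k$, it becomes
\[
\Pr(J_n,Z^{n-1}|X^{k-1})\,\mathrm e^{-\Lambda_{k-1}}\,\pi_{k-1}(X_n)/P_t(X_n).
\]
In both cases the first factor contributes zero by \eqref{eq:null}.
\end{itemize}
From \eqref{eq:chord} and \eqref{eq:Gprime},
\begin{align}
\Psi'\le-\Gamma+\frac Cn\sum_{k=0}^{2p}\bigl(|A_k|+|\Gamma_k-\Gamma|\bigr). \label{eq:Psi}
\end{align}

Since $\Lambda_k$ is a function of $V_k$, \eqref{eq:key} gives $|A_k|\le3\kappa(\sqrt{\mu_k}+2t)$. Also, $\frac1n\sum_{k\le2p}\mu_k\le9\bar\mu$.

The continuous function $\omega_t(\pi)-\alpha(\pi)$ vanishes wherever $t+F(\pi)=0$. By compactness, for every $\eta>0$ its absolute value is at most $\eta+C_\eta(t+F(\pi))$. Since $\E\alpha(\pi_k)=\alpha(P_t)=\Gamma+O(t)$, after enlarging $C_\eta$ we have
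\[
|\Gamma_k-\Gamma|\le\eta+C_\eta\bigl(t+\E F(\pi_k)\bigr).
\]
Substituting these bounds and \eqref{eq:persist} into \eqref{eq:Psi}, we obtain
\[
\Psi'\le-\Gamma+C\sqrt c+C\eta+CC_\eta c\qquad\text{on }[0,t_0].
\]
Choose $\eta$ and then $c$ so that the right side is at most $-\Gamma/2$. Then $\Psi(t_0)\le\epsilon-3\epsilon/2<0$, a contradiction. This proves the first inequality in \eqref{eq:law}. The second holds because blind codes are protected.\fin

\subsection{Proof of Direct Part (Achievability)}\label{sec:direct}

Let $N\coloneqq2m(q+1)$. For $\zeta\in\mathbb Z_N^{\cX}$ and $\sigma\in\{0,\dots,q\}$, let $[\zeta]_\sigma\in\{0,\dots,N-1\}^{\cX}$ be the vector with coordinates $(\zeta_x+2m\sigma)\bmod N$. Put
\[
h_\sigma(\zeta)\coloneqq\min_x\min\{[\zeta]_{\sigma,x},\,N-1-[\zeta]_{\sigma,x}\}.
\]
If each coordinate of $\zeta$ changes by at most one modulo $N$, then $h_\sigma$ changes by at most one. For each $x$, the inner minimum is less than $m$ for exactly one $\sigma$. There are $q$ symbols and $q+1$ values of $\sigma$, so
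\begin{align}
\max_\sigma h_\sigma(\zeta)\ge m\quad\text{for every }\zeta. \label{eq:deep}
\end{align}

{\bf Generation of key}:\quad Draw $\zeta$ uniformly. Independently for each $\sigma$, draw a uniform word $w_\sigma$ of composition $[\zeta]_\sigma$, that is, with $[\zeta]_{\sigma,x}$ copies of each $x$. Also draw a uniform position $p_\sigma\in\{1,\dots,|w_\sigma|+1\}$. The key $Z=(\zeta,(w_\sigma,p_\sigma)_\sigma)$ takes at most $N^q(qNq^{qN})^{q+1}\le\mathrm e^{C_qm}$ values.

{\bf Encryption}:\quad For $X=x$, let $\theta\coloneqq\zeta+e_x\bmod N$. If $[\zeta]_{\sigma,x}<N-1$, form $y_\sigma$ by inserting $x$ into $w_\sigma$ at position $p_\sigma$. Otherwise, form $y_\sigma$ by deleting every $x$ from $w_\sigma$. The ciphertext is $Y=(\theta,y_0,\dots,y_q)$.

In either case $y_\sigma$ has composition $[\theta]_\sigma$, and all words of that composition arise in equally many ways. Hence, given $X=x$, $\theta$ is uniform, and given also $\theta$, the $y_\sigma$ are independent uniform words of these compositions. This law does not depend on $x$, so secrecy is perfect.

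Call $\sigma$ \emph{full} if some coordinate of $[\zeta]_\sigma$ equals $N-1$. This property depends only on the key. If $\sigma$ is full, then $h_\sigma(\theta)=0$ for every $x$.

{\bf Encoding and decoding}:\quad Let $W$ be a test channel for $(R,D,L)$. We specify $U$ and $\hat X$ in Lemma \ref{lem:wz}. Given $Y$, select $\sigma$ with probability
\[
a_\sigma(\theta)\coloneqq h_\sigma(\theta)^2\big/\textstyle\sum_\tau h_\tau(\theta)^2.
\]
Pass every letter of $y_\sigma$ independently through $W$ to get a word $\mathbf u$. Set $U=(\sigma,\mathbf u)$ and $\hat X=\mathbf u_{p_\sigma}$.

{\bf Evaluation}:\quad A full $\sigma$ is never selected. Thus $\hat X$ has law $W(\cdot|X)$ given $(S,X,Z,\sigma)$, and the distortion is at most $D$. Given $(Z,\sigma)$, the other letters of $\mathbf u$ are independent of $(S,X,\hat X)$. By the chain rule and the Markov chain $(S,\hat X)$--$(X,Z)$--$\sigma$,
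\begin{align*}
I(X;U|Z)&\le I(X;\hat X)+I(X;\sigma|Z),\\
I(S;U|Z)&\le I(S;\hat X)+I(X;\sigma|Z).
\end{align*}
Fix the key, and let $a^x\coloneqq a(\zeta+e_x)$ and $\bar a\coloneqq\frac1q\sum_xa^x$. The vector $\sqrt{a^x}$ equals $h/\|h\|_2$ at $\zeta+e_x$. Projection onto the ball of radius $m$ is $1$-Lipschitz, so \eqref{eq:deep} gives
\[
\|\sqrt{a^x}-\sqrt{a^{x'}}\|_2^2\le(q+1)/m^2.
\]
By convexity, the same bound holds with $\bar a$ in place of $a^{x'}$. Using $a^x\le q\bar a$ and bounding relative entropy by $\chi^2$-divergence,
\begin{align*}
D(a^x\|\bar a)&\le\sum_{\sigma:\bar a_\sigma>0}(\sqrt{a^x_\sigma}-\sqrt{\bar a_\sigma})^2\bigl(1+\sqrt{a^x_\sigma/\bar a_\sigma}\bigr)^2\\
&\le4q(q+1)/m^2.
\end{align*}
Hence $I(X;\sigma|Z)\le\delta$, and Lemma \ref{lem:wz} proves (a). Taking $m=\lfloor\kappa/C_q\rfloor$ gives the last inequality in \eqref{eq:law}. For $\kappa<C_q$, use a constant codeword and enlarge $C$.\fin

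\section{Binary Reproduction and Numerical Calculation}

For binary reproduction, the theorems leave no intermediate case.

\begin{cor}
Let $|\hat\cX|=2$, and let $W$ minimize $\Phi$. If $W$ has at least three distinct rows, then \eqref{eq:law} holds. Otherwise $\Delta_{\rm b}(\kappa)\le C\mathrm e^{-c\kappa}$.

In particular, let $\cE=\mathcal K$, and let $X_{\mathcal R}$ be binary with Hamming distortion. Suppose that $(X_{\mathcal R},S)$ has full support and is not independent, and that $\beta,\gamma>0$. Then \eqref{eq:law} holds whenever $W$ uses both outputs.
\end{cor}
\begin{IEEEproof}
A minimizer using both outputs is positive. Otherwise, mixing in the uniform channel with weight $s$ would lower $I(X;\hat X)$ by order $s\log(1/s)$, while the other terms would rise by at most $O(s)$ by convexity. With three distinct rows, strict concavity of binary entropy gives nondegeneracy. With at most two, Theorem \ref{thm:exp} applies.

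For the last claim, write $x=(y,s)$ with $y\in\{0,1\}$. Stationarity of $\Phi$ gives
\[
\log\frac{W(1|y,s)}{W(0|y,s)}=\mathrm{const}+\beta(2y-1)-\gamma\log\frac{P_{\hat X|S}(1|s)}{P_{\hat X|S}(0|s)}.
\]
If there were at most two distinct rows, the last term would not depend on $s$. Then $\hat X$ would be independent of $S$, while $W$ would be an invertible channel on $X_{\mathcal R}$ alone. This would make $X_{\mathcal R}$ independent of $S$.
\end{IEEEproof}

As an example, let $X_{\mathcal R}$ and $S$ be uniform bits that differ with probability $2/7$, and take $\beta=\log6$ and $\gamma=1$. In case (i), the stationarity condition is solved by flipping $X_{\mathcal R}$ with probability $1/5$ if $X_{\mathcal R}=S$ and $1/10$ otherwise. This channel has four distinct rows and distortion $6/35$. Table \ref{tbl} compares it with the binary symmetric test channel of case (ii) at the same distortion.

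\begin{table}[h]
\centering
\caption{Rate and leakage in nats for $D=6/35$}\label{tbl}
\begin{tabular}{|l|c|c|c|}\hline
Case & Leakage $L$ & Rate $R$ & Key to come within $\epsilon$\\\hline\hline
(ii) & 0.0402 & 0.2350 & one bit suffices\\
(i) & 0.0201 & 0.2428 & $\Theta(\epsilon^{-1/2})$\\\hline
\end{tabular}
\end{table}

In case (ii), Lemma \ref{lem:wz} with $Y=X\oplus Z$ and $\hat X=U\oplus Z$ has no loss. Encoding the private bit roughly halves the leakage. An encoder that learns nothing can approach this point, but not with bounded keys and not with an additive one-time pad.

\section{Conclusion}

For finite memoryless sources, per-entry keys shared with the decoder let an encoder approach the region of \cite{sy1} while learning nothing about the data. For nondegenerate optimal test channels, the least excess is of order $\kappa^{-2}$, both for blind codes and for all protected codes.

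We have not determined the leading constant. Channels that satisfy neither the hypothesis of Theorem \ref{thm:main}(b) nor that of Theorem \ref{thm:exp} also remain open. For them we prove only the $O(\kappa^{-2})$ upper bound.

\appendices

\section{Proof of Lemma \ref{lem:resp}}\label{app:resp}

Let $f$ be a polynomial on the probability simplex. Define
\begin{align*}
s(\pi,x)&\coloneqq f(\pi)+\langle\nabla f(\pi),e_x-\pi\rangle,\\
B(\pi,\tilde\pi)&\coloneqq f(\pi)-\textstyle\sum_x\pi(x)s(\tilde\pi,x).
\end{align*}
Then $|s|\le C_f$, and Taylor's theorem gives $|B(\pi,\tilde\pi)|\le C_f\|\pi-\tilde\pi\|_1^2$. The quantity $\E f(\pi_k)$ is a sum, over the values of $V_k$, of the degree-one homogeneous extension of $f$ evaluated at the joint probabilities with $X_n$. That extension has gradient $s(\pi_k,\cdot)$. Hence \eqref{eq:score} gives
\begin{align}
(\E f(\pi_k))'=\textstyle\sum_j\E[\phi_t(X_j)s(\pi_k,X_n)]. \label{eq:df}
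\end{align}

For $0\le k\le n-2$, let $\rho_k^-$, $\rho_k$, and $\rho_k^+$ be the laws of $X_{k+1}$ given $(J_n,Z^{n-1},X^k)$, $V_k$, and $(V_k,X_n)$, respectively. Put
\begin{align*}
T_k&\coloneqq\E[\phi_t(X_n)B(\rho_k^+,\rho_k^-)],\\
\tilde T_k&\coloneqq\E[\phi_t(X_n)B(\rho_k^+,\rho_k)].
\end{align*}
By \eqref{eq:null}, $\E[\phi_t(X_n)s(\rho_k^-,X_{k+1})]=0$. Subtracting this and conditioning on $(V_k,X_n)$, we get
\begin{align*}
\E[\phi_t(X_n)s(\rho_k^+,X_{k+1})]&=T_k,\\
\E[\phi_t(X_n)s(\rho_k,X_{k+1})]&=T_k-\tilde T_k.
\end{align*}
By symmetry, each term of \eqref{eq:df} with $j\le k$ equals $T_{k-1}$, and each term with $k<j<n$ equals $T_k-\tilde T_k$. The term $j=n$ is at most $2C_f$. For $1\le v\le n$ and $\bar v\coloneqq\min\{v,n-1\}$, it follows that
\begin{align}
\Bigl(\frac1n\sum_{k<v}\E f(\pi_k)\Bigr)'\le2C_f+\sum_{k<\bar v}(|T_k|+|\tilde T_k|). \label{eq:resp}
\end{align}

{\bf Bound on $\bar F'$}:\quad By Pinsker's inequality and the chain rule, both $\sum_k\E\|\rho_k^+-\rho_k^-\|_1^2$ and $\sum_k\E\|\rho_k^+-\rho_k\|_1^2$ are at most
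\[
2I(X^{n-1};X_n,Z_n|J_n,Z^{n-1})\le2(\kappa+\log q).
\]
Taking $f=F$ and $v=n$ in \eqref{eq:resp} gives $\bar F'\le C\kappa$.

{\bf Bound on $\bar\mu'$}:\quad Take $f(\pi)=\langle\pi,\phi\rangle^2$, for which $B(\pi,\tilde\pi)=\langle\pi-\tilde\pi,\phi\rangle^2$. Let $a_k\coloneqq\langle\rho_k-\rho_k^-,\phi\rangle$ and $b_k\coloneqq\langle\rho_k^+-\rho_k,\phi\rangle$. Since $a_k$ is a function of $V_k$,
\begin{align}
|T_k|+|\tilde T_k|\le\E[(|\xi_k|+2t)a_k^2]+4\E|a_kb_k|+4\E b_k^2. \label{eq:T}
\end{align}
Orthogonality of martingale increments and symmetry give $\E b_k^2=\mu_{k+1}-\mu_k$. By Bayes' rule and Pinsker's inequality,
\begin{align}
\E[\Lambda_k-\Lambda_{k+1}|V_k]=D(\rho_k\|\rho_k^-)\ge a_k^2/2. \label{eq:drift}
\end{align}
Thus, summing over $k<\bar v$,
\[
\sum\E a_k^2\le2\kappa,\quad\sum\E b_k^2\le\mu_{\bar v},\quad\sum\E|a_kb_k|\le\sqrt{2\kappa\mu_{\bar v}}.
\]

For the remaining term, we sum by parts, as in the classical energy inequalities for martingales \cite{gar}. Let $\xi_k^*\coloneqq\max_{i\le k}|\xi_i|$ and $\xi^*_{-1}\coloneqq0$. Then
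\begin{align*}
\sum_{k<\bar v}\E[|\xi_k|a_k^2]
&\stackrel{\rm(a)}\le2\,\E\sum_{k<\bar v}\xi_k^*(\Lambda_k-\Lambda_{k+1})\\
&\stackrel{\rm(b)}\le2\,\E\sum_{k<\bar v}(\xi_k^*-\xi_{k-1}^*)\Lambda_k\\
&\le2\,\E[\xi^*_{\bar v}\Lambda^*]\stackrel{\rm(c)}\le12\kappa\sqrt{\mu_{\bar v}},
\end{align*}
where
\begin{itemize}
\item[(a)] follows from \eqref{eq:drift},
\item[(b)] uses $\Lambda_{\bar v}\ge0$,
\item[(c)] follows from \eqref{eq:key}, the Cauchy--Schwarz inequality, and Doob's inequality $\|\xi^*_{\bar v}\|_2\le2\|\xi_{\bar v}\|_2$ for the martingale $(\xi_k)$.
\end{itemize}
Since $\kappa\ge1$, $\kappa t\le1$, and $\mu_{\bar v}\le1$, \eqref{eq:resp} and \eqref{eq:T} give
\begin{align}
\Bigl(\frac1n\sum_{k<v}\mu_k\Bigr)'\le C(1+\kappa\sqrt{\mu_{\bar v}}). \label{eq:partial}
\end{align}
Average \eqref{eq:partial} over $v=1,\dots,n$ with weights $(2(n-v)+1)/n^2$. The left side becomes $\bar\mu'$. On the right, the average of $\sqrt{\mu_{\bar v}}$ is at most
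\[
\frac4{n^2}\sum_{v<n}(n-v)\sqrt{\mu_v}\le4\sqrt{\bar\mu}
\]
by the Cauchy--Schwarz inequality. This proves the lemma.\fin

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Let $W$ be the given minimizer. Merge symbols with equal rows before encryption. In the construction below, $q$ counts the merged symbols, and $W$ has a right inverse $W^{+}$. We use the cipher of Sect.~\ref{sec:direct} with a different $U$.

Let $\nu(z)\propto\mathrm e^{-s\|z\|_1}$ on $\mathbb Z^q$, and put
\[
\tilde W(z|b)\coloneqq\nu(z)+\textstyle\sum_xW^+(b,x)\bigl(\nu(z-e_x)-\nu(z)\bigr).
\]
Since $|\nu(z-e_x)/\nu(z)-1|\le\mathrm e^s-1$, this is a channel for a small fixed $s>0$. The cascade of $W$ and $\tilde W$ maps $x$ to $e_x$ plus noise with law $\nu$.

Let $\tau(\zeta)$ be the least $\sigma$ with $h_\sigma(\zeta)\ge m$, and let $\mathcal A_\sigma\coloneqq\{[\zeta]_\sigma:\tau(\zeta)=\sigma\}\subset\mathbb Z^q$. Given a word $\mathbf u$ with $|\mathbf u|\le qN$, pass its letters independently through $\tilde W$, add the outputs, and add $qN-|\mathbf u|$ independent samples of $\nu$. Let $\varphi_\sigma(\mathbf u)$ be the probability that this sum lies in $\mathcal A_\sigma$. Define
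\begin{align}
\Pr\{U=(\sigma,\mathbf u)|Y\}\coloneqq W^{|y_\sigma|}(\mathbf u|y_\sigma)\,\varphi_\sigma(\mathbf u), \label{eq:U}
\end{align}
and give the remaining mass to a failure symbol. Set $\hat X=\mathbf u_{p_\sigma}$ if $\sigma$ is not full, and choose $\hat X$ arbitrarily in all other cases.

We check that \eqref{eq:U} is valid. Its sum over $\mathbf u$ is $\Pr\{[\theta]_\sigma+\Xi\in\mathcal A_\sigma\}$, where $\Xi$ is a sum of $qN$ independent samples of $\nu$. This event implies $\tau(\theta+\Xi)=\sigma$. The events for different $\sigma$ are therefore disjoint, and the total mass is at most one.

If $\|\Xi\|_\infty<m$, then for $\sigma=\tau(\theta+\Xi)$ the vector $[\theta+\Xi]_\sigma-\Xi$ lies in $\{1,\dots,N-2\}^q$ and so equals $[\theta]_\sigma$. The event for this $\sigma$ then occurs, and $\sigma$ is not full. By the Chernoff bound, $U$ contains an index that is not full with probability at least $1-C\mathrm e^{-cm}$. In that case, given the key, \eqref{eq:U} depends on $X$ only through the factor $W(\hat X|X)$. The law $\pi$ of the unmerged $X$ given $(U,Z)$ is then exactly the posterior $\pi^*_{\hat X}$ of $W$.

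Define the bounded convex functions
\[
F_b(\pi)\coloneqq D(\pi\|P)+\beta\langle\pi,d(\cdot,b)\rangle+\gamma D(\pi P_{S|X}\|P_S).
\]
The lower convex envelope of $\min_bF_b$ equals $\Phi^*$ at the interior point $P$. Let $\ell$ be a supporting affine function there. Optimality of $W$ forces $F_b(\pi_b^*)=\ell(\pi_b^*)$ for every output $b$ in use. By Lemma \ref{lem:wz}, the excess can be made arbitrarily close to
\[
\E F_{\hat X}(\pi)-\Phi^*=\E[F_{\hat X}(\pi)-\ell(\pi)]\le C\mathrm e^{-cm}.
\]
Taking $m=\lfloor\kappa/C_q\rfloor$, and enlarging $C$ for small $\kappa$, proves the theorem.\fin

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

(a) Let $\eta\coloneqq\frac1n\sum_iI(X_i;Y_i)$. We may assume $\epsilon\le1$. Let $T$ be a uniform index, condition on it throughout, and omit it as a subscript. Put $U\coloneqq(J_n,Z_{-T})$, so that $U$--$Y$--$(X,Z)$ is a Markov chain. The $Y_i$ are independent given $Z^n$, and hence
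\[
r_n\ge I(Y;U|Z)=I(X;U,Z)+I(Y;U|X,Z).
\]
Let $\pi$ be the law of $X$ given $(U,Z)$. Lemma \ref{lem:stab} gives
\begin{align}
\E D(\pi\|\pi^*_{\hat X})+I(Y;U|X,Z)\le\epsilon. \label{eq:w1}
\end{align}
Define
\[
\lambda\coloneqq\log\tfrac{\Pr(U|Y)}{\Pr(U)},\quad\ell\coloneqq\log\tfrac{\Pr(U|Z)}{\Pr(U)},\quad\iota\coloneqq\log\tfrac{\pi^*_{\hat X}(X)}{P(X)}.
\]
Then $\lambda-\ell-\iota$ is the sum of the two log-likelihood ratios whose means appear in \eqref{eq:w1}. A log-likelihood ratio whose mean is the divergence $D$ has mean absolute value at most $D+\sqrt{2D}$ \cite{bar}. Thus $\E|\lambda-\ell-\iota|\le C\sqrt\epsilon$ and $\E|\ell|\le3\kappa$. Since $W$ is positive, $|\iota|\le B$ for a constant $B$. By Lemma \ref{lem:dir} and two applications of Pinsker's inequality,
\[
\E[\phi(X)\iota]=\E\alpha(\pi^*_{\hat X})+O(\sqrt\epsilon)=\Gamma+O(\sqrt\epsilon).
\]

Let $\psi$ clip its argument to $[-A\kappa,A\kappa]$, where $A>B$. Conditioning on $(Y,U)$ and on $(Z,U)$, respectively, gives
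\[
|\E[\phi(X)\psi(\lambda)]|\le A\kappa\sqrt{2\eta},\quad|\E[\phi(X)\psi(\ell)]|\le A\kappa\sqrt{2\epsilon}.
\]
Moreover, $\psi(\ell+\iota)-\psi(\ell)=\iota$ unless $|\ell|>A\kappa-B$. That event has probability at most $3/(A-B)$. Since $\psi$ is monotone and $1$-Lipschitz,
\[
\Gamma\le\frac{3B}{A-B}+C\sqrt\epsilon+A\kappa(\sqrt{2\eta}+\sqrt{2\epsilon}).
\]
Choosing $A=B+6B/\Gamma$ proves (a).

(b) Let $\tilde Z_i$ be uniform on $\{1,\dots,m\}^{\cX}$, and let $O_i$ be uniform on the $i$th group, all independently. Put $\tilde Y_i\coloneqq\tilde Z_i+e_{X_i}$, with addition over the integers. By commutativity, the given system can be realized as
\[
Z_i=O_i+\sum_x\tilde Z_{i,x}\chi_i(x),\quad Y_i=O_i+\sum_x\tilde Y_{i,x}\chi_i(x).
\]
Here $\tilde Z^n$ is independent of $(S^n,X^n,Z^n,J_n)$, so $I(S^n;J_n,\tilde Z^n|O^n)=nl_n$. Some fixed value of $O^n$ therefore gives a code with keys $\tilde Z_i$, ciphertexts $\tilde Y_i$, and excess at most $\epsilon$. Its key length is $q\log m$.

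Given any $X_i=x$, each point of $\{2,\dots,m\}^{\cX}$ has probability $m^{-q}$ as a value of $\tilde Y_i$, and the complement has probability at most $q/m$. Hence $I(X_i;\tilde Y_i)\le(q/m)\log q$. Part (a) yields
\[
\epsilon\ge\frac c{(q\log m)^2}-\frac{q\log q}m,
\]
which is positive for a sufficiently large fixed $m$.\fin

\end{document}
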